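# The Price of Gaussian Correlation: Nearly Matching Accuracy Bounds for Sums under Bayesian Metric Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated records can be protected by enlarging the noise of a differentially private mechanism. For Gaussian groups of $m$ records with equal variances and pairwise correlations at most $\rho<1/(m-2)$ in absolute value, Lange, Guerra-Balboa, Parra-Arnau and Strufe give a sufficient enlargement factor. Their analysis does not show how much of this loss is necessary.

We study this question for sum queries under their notion of Bayesian metric privacy, on databases with arbitrarily many independent, identically distributed Gaussian groups. For every positive definite covariance matrix, we bound the optimal error of all mechanisms at failure probability $e^{-b}$ from both sides by one explicit curve. The two bounds evaluate the curve at $b-O(\sqrt{b\ln b})$ and $b+O(\sqrt b+\ln\bar h)$, where $\bar h$ is the best enlargement factor for Laplace noise. We also prove a sharp threshold. For $\rho=\lambda/m$, with the variance, privacy budget and failure probability fixed, the worst-case loss factor tends to $1$ as $m\to\infty$ if $\lambda<1$, and is eventually infinite if $\lambda>1$. For $\lambda<1$, the previous factor grows linearly in $m$.

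## 1 Introduction

*Bayesian differential privacy* (BDP) [2] protects a record against adversaries who know the data distribution and any subset of the other records. Lange et al. [1] asked whether this protection is compatible with good accuracy. For Gaussian data they introduced *Bayesian metric privacy* (BMP), which scales the privacy budget with the distance between the two candidate values of the target. For groups of $m$ records with correlations bounded by $\rho<1/(m-2)$, they showed that it suffices to multiply the Laplace noise by

$$h_0=1+\frac{m^2}{4}\cdot\frac{\rho}{1-(m-2)\rho}.\tag{1}$$

This leaves open whether the factor is necessary, whether the restriction on $\rho$ is necessary, and whether Laplace noise is the right choice. Answering these questions requires lower bounds for every mechanism, including those whose noise depends on the data.

For a sum, an adversary is described by two numbers. Its *gain* $h$ is the rate at which the expected sum moves with the target. Its *residual variance* $v$ is the variance of the sum given the target and the known records. Laplace noise must be calibrated to the largest gain $\bar h$, whatever the variances are. We show that, up to an explicit error in the confidence level, the optimal error at budget $\varepsilon$ and failure probability $\beta$ is instead

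$$\frac1\varepsilon\int_0^{\ln(1/\beta)}\max\Big\{h:\ \frac{\varepsilon^2v}{2h^2}\le u\Big\}\,du,\tag{2}$$

where the maximum is over adversaries. Each adversary therefore starts to cost accuracy only beyond its own confidence level.

Our contributions concern sums over arbitrarily many independent, identically distributed Gaussian groups:

- We prove that data-independent additive noise is optimal, even if accuracy is required only on average over the prior (Theorem 4.2).
- We prove a lower bound of the form (2) for all mechanisms, and construct noise that nearly attains it (Theorem 5.4).
- We show that the best variance-independent replacement for (1) is exactly $1+(m-1)\rho$ when $\rho\le1/(m-1)$. No finite replacement exists when $\rho\ge1/(m-2)$ (Theorem 6.1).
- For fixed variance, $\varepsilon$ and $\beta$, and $(m-1)\rho\le\lambda<1$, we reduce the factor to $1+O(m^{-1/2})$ (Theorem 6.2).

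Sections 2 and 3 cover earlier work and definitions. Section 4 reduces the problem to additive noise, and Section 5 establishes the accuracy curve. Section 6 treats bounded correlations and clipping. Section 7 concludes.

## 2 Related Work

BDP was introduced by Yang et al. [2] within the Pufferfish framework [3]. The closest work to ours is [1], which supplies the model, the privacy notion and the bound (1). Its lower bound for general mechanisms concerns protection against arbitrary correlation and does not apply to a Gaussian prior.

Ghosh and Kleinberg [5] bound the inferential leakage of differentially private mechanisms, exactly so for positively affiliated bits. Bai et al. [7] convert such mechanisms into composable Pufferfish mechanisms. The Wasserstein mechanism [6] and its refinement [8] give sufficient Laplace scales. Gaussian priors have also been studied under approximate [9] and Rényi [10] Pufferfish privacy. These works analyze particular classes of mechanisms and do not determine the best achievable error.

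Using the randomness of unknown records as noise goes back at least to noiseless privacy [11]. Zhang et al. [12] use it to reduce Gaussian noise under an approximate guarantee. We use the same resource under a pure guarantee, which must also hold against an adversary who knows all other records. We also borrow the standard device of mixing in a wide distribution with small probability to obtain a pure guarantee; see, for example, [13].

For ordinary differential privacy, reductions to data-independent noise appear in [14, 15], and optimality of Laplace noise under metric privacy is studied in [16]. Those reductions use translation invariance of the privacy constraints. The constraints of BMP lack this invariance, so we average over groups instead.

## 3 Background

The database $\mathbf X$ consists of $N$ independent groups $X^{(1)},\dots,X^{(N)}$. Each has law $\pi=\mathcal N(\mu,\Sigma)$ on $\mathbb R^m$, with $\Sigma$ positive definite. Conditional laws are given by the Gaussian regression formula for every value of the conditioning variables. Throughout, $\varepsilon>0$ and $0<\beta<1$.

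| Notation | Description |
|---|---|
| $f$ | Sum of the coordinates of its argument |
| $Y$ | Output of a mechanism $\mathcal M:\mathbb R^{Nm}\to\mathbb R$ |
| $b$, $L$ | $b=\ln(1/\beta)$ and $L=\ln(8+11\sqrt b)$ |
| $\varphi_v$, $p_v$ | Density of $\mathcal N(0,v)$, and the convolution $p*\varphi_v$ |
| $\bar\Phi$ | Upper tail of $\mathcal N(0,1)$ |

For $a\ge0$ we use the standard bounds $\frac{e^{-a^2/2}}{\sqrt{2\pi}(1+a)}\le\bar\Phi(a)\le\frac12e^{-a^2/2}$. They give

$$\bar\Phi(\sqrt{2c})\ge3e^{-L-c}\qquad\text{for }0\le c\le b.\tag{3}$$

### 3.1 Bayesian Metric Privacy and Accuracy

**Definition 3.1 (Bayesian Metric Privacy [1]).** A mechanism is *$\varepsilon$-BMP* if

$$\Pr[Y\in S\mid \mathbf x_K,X_i=x]\le e^{\varepsilon|x-x'|}\Pr[Y\in S\mid \mathbf x_K,X_i=x']$$

for every target $i$, every set $K\not\ni i$ of known indices, all values $\mathbf x_K,x,x'$ and every Borel set $S$.

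Replacing the factor by $e^\varepsilon$ gives $\varepsilon$-BDP. Imposing that inequality only for $|x-x'|\le M$ gives a relaxation from [2], which we call *$M$-restricted* $\varepsilon$-BDP. A mechanism is *$\varepsilon\ell_1$-private* [4] if its output probabilities on any two databases $D,D'$ differ by a factor of at most $e^{\varepsilon\|D-D'\|_1}$.

**Definition 3.2 (Optimal Accuracy).** A mechanism is *$(\alpha,\beta)$-accurate* if $\Pr[|\mathcal M(D)-f(D)|\ge\alpha]\le\beta$ for all $D$. Let $\alpha_N(\beta)$ be the infimum of such $\alpha$ over all $\varepsilon$-BMP mechanisms on $N$ groups, and let $\alpha^*(\beta)=\sup_N\alpha_N(\beta)$. The *price* of $\Sigma$ is $\varepsilon\alpha^*(\beta)/b$.

The price compares the optimal error with $b/\varepsilon$, the error of Laplace noise on independent records. Fixing the records of one group preserves privacy and accuracy for the others, so $\alpha_N$ is nondecreasing in $N$.

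### 3.2 Gaussian Adversaries

Consider an adversary $(K,i)$ within one group $X\sim\pi$. Put $T=K\cup\{i\}$ and $U=[m]\setminus T$. Gaussian regression gives

$$f(X)=\bar f(X_T)+R(X),$$

where $\bar f$ and $R$ are affine, and $R(X)\sim\mathcal N(0,v)$ is independent of $X_T$. The coefficient of $x_i$ in $\bar f$ is

$$\hat h=1+\mathbf 1^\top\Sigma_{U,T}\Sigma_T^{-1}\mathbf e_i.$$

The gain is $h=|\hat h|$. Let $\mathcal F(\Sigma)$ be the set of pairs $(h,v)$ with $h>0$ that arise in this way. It contains $(1,0)$, from $U=\varnothing$. For a given pair we always write

$$t=\frac\varepsilon h,\qquad c=\frac{t^2v}{2}.$$

## 4 Many Independent Groups

A mechanism could try to adapt its error to the records of the group under attack. However, one real-valued error cannot depend appreciably on each of many independent groups. This leads to an exact reduction.

### 4.1 Relationship between General Mechanisms and Additive Noise

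**Definition 4.1.** A random variable $Z$ is *admissible* for a set $\mathcal F$ of pairs if, for each $(h,v)\in\mathcal F$ and an independent $R\sim\mathcal N(0,v)$,

$$\Pr[Z+R+d\in S]\le e^{t|d|}\Pr[Z+R\in S]\quad\text{for all }d\in\mathbb R\text{ and Borel }S.\tag{4}$$

**Theorem 4.2 (The Reduction to Additive Noise).** For every $N$, the mechanism $f+Z$ with independent noise $Z$ is $\varepsilon$-BMP if and only if $Z$ is admissible for $\mathcal F(\Sigma)$. Moreover,

$$\alpha^*(\beta)=\inf\{\alpha:\ \Pr[|Z|>\alpha]\le\beta\text{ for some admissible }Z\}.$$

*Proof.* For an adversary who knows all other groups, the output is a constant plus $\hat hx_i+R+Z$. Its privacy condition is therefore (4), and is vacuous if $\hat h=0$. Unknown records in other groups add an independent term whose law does not depend on $x_i$, which preserves the condition. This proves the first claim and the inequality "$\le$".

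For the converse, fix $\alpha>\alpha^*(\beta)$. For each $N$, choose an $\varepsilon$-BMP, $(\alpha,\beta)$-accurate mechanism $\mathcal M_N$. Draw $\mathbf X$ from the prior and $J$ independently and uniformly from $[N]$. Set

$$Z_N=\mathcal M_N(\mathbf X)-f(\mathbf X),\qquad V_N=X^{(J)}.$$

Along a subsequence, the law of $Z_N$ converges vaguely to a measure $\nu$ of mass at most $1$. Since $[-\alpha,\alpha]$ is compact, $\nu([-\alpha,\alpha])\ge1-\beta$.

**Step 1: Asymptotic independence.** For $\chi\in C_c(\mathbb R)$ and $\xi\in C_c(\mathbb R^m)$, the Cauchy–Schwarz inequality gives

$$|\mathrm{Cov}(\chi(Z_N),\xi(V_N))|=\Big|\mathrm{Cov}\Big(\chi(Z_N),\frac1N\sum_j\xi(X^{(j)})\Big)\Big|\le\frac{\|\chi\|_\infty\|\xi\|_\infty}{\sqrt N}.$$

By the Stone–Weierstrass theorem, the law of $(Z_N,V_N)$ converges vaguely to $\nu\otimes\pi$.

Expectations also converge for functions $\Lambda(x)\chi(z+R(x)+d)$, where $\Lambda$ is continuous and $\pi$-integrable. Indeed, a continuous cutoff in $x$ makes such a function compactly supported. The cutoff error is small uniformly in $N$ because $V_N\sim\pi$.

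**Step 2: The privacy constraint.** Fix an adversary $(K,i)$, a real $\delta$ and a nonnegative $\chi\in C_c(\mathbb R)$. Let the adversary attack group $j$ while also knowing the other groups $x^{-j}$. Apply privacy to the test function $y\mapsto\chi(y-f(x^{-j})-\bar f(x_T))$. With $R_j=R(X^{(j)})$, this gives

$$\mathbb E[\chi(Z_N+R_j+\hat h\delta)\mid x^{-j},x_T+\delta\mathbf e_i]\le e^{\varepsilon|\delta|}\,\mathbb E[\chi(Z_N+R_j)\mid x^{-j},x_T].$$

Let $\pi_T$ be the density of $X_T$, and put $\Lambda(x)=\pi_T(x_T-\delta\mathbf e_i)/\pi_T(x_T)$. Integrating over the prior of $(x^{-j},x_T)$ and averaging over $j$ yields

$$\mathbb E[\Lambda(V_N)\chi(Z_N+R(V_N)+\hat h\delta)]\le e^{\varepsilon|\delta|}\,\mathbb E[\chi(Z_N+R(V_N))].$$

We pass to the limit using Step 1. Under $\pi$, the variable $\Lambda$ has mean $1$ and is independent of $R$, so it drops out. Thus $\nu$ satisfies (4) for nonnegative test functions, and hence for Borel sets. Normalizing $\nu$ to mass $1$ preserves (4) and does not decrease the mass of $[-\alpha,\alpha]$. ∎

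The proof uses accuracy only for $\mathbf X$ drawn from the prior. Hence $\alpha^*$ is unchanged if accuracy is required only on average over the prior.

### 4.2 Accuracy

**Corollary 4.3.** For every $(h,v)\in\mathcal F(\Sigma)$ and every $r>0$,

$$\alpha^*(\beta)\ge\frac h\varepsilon\ln\frac1{\beta+v/r^2}-r.$$

In particular, the price is always at least $1$.

*Proof.* Let $Z$ be admissible with $\Pr[|Z|>\alpha]\le\beta$. Applying (4) to the two half-lines at $0$ gives $\Pr[|Z+R|\ge y]\ge e^{-ty}$ for $y>0$. At $y=\alpha+r$, this probability is at most $\beta+v/r^2$ by Chebyshev's inequality. For the last claim, take the pair $(1,0)$ and let $r\to0$. ∎

## 5 Arbitrary Gaussian Correlation

Corollary 4.3 is effective when $v$ is small. We now determine how much larger residual variances can help.

**Definition 5.1 (Accuracy Curve).** Let $\mathcal F$ be a set of pairs that contains $(1,0)$ and has $\bar h=\sup h<\infty$. Define

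$$H(u)=\sup\{h:(h,v)\in\mathcal F,\ c\le u\},\qquad A(u)=\int_0^uH(x)\,dx.$$

The function $A$ is convex and increasing, with $A(0)=0$. Geometrically, $A(u)$ is the area of the union of the rectangles $[c,u]\times[0,h]$ over the pairs with $c\le u$.

### 5.1 Relationship between Adversaries and Noise Tails

The first lemma restricts where an admissible tail can begin to fall faster than $e^{-tz}$.

**Lemma 5.2.** Let $Z$ be symmetric and admissible for $\mathcal F$, with $\Pr[|Z|>\alpha]\le\beta$. Put

$$G(z)=\Pr[Z\ge z],\qquad\psi(z)=-\ln(2G(z)).$$

Let $(h,v)\in\mathcal F$ have $c\le b$, let $0<\eta<1$, and set $s=t/(1-\eta)$. If $z^*$ maximizes $sz-\psi(z)$ over $z\le\alpha$, then

$$\psi(z^*)\ge b-\frac c{1-\eta}-\frac L\eta.$$

*Proof.* The pair $(1,0)$ forces $G>0$, so $\psi$ is finite. By the choice of $z^*$ and symmetry,

$$G(z)\le G(z^*)e^{-s(z-z^*)}+\beta/2\qquad\text{for all }z\in\mathbb R.$$

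Define $Q(y)=\Pr[Z+R\ge z^*+y]/G(z^*)$. Averaging the last bound over $R$ gives

$$Q(y)\le e^{-sy+s^2v/2}+e^{\psi(z^*)-b}.\tag{5}$$

On the other hand, $Q(tv)\ge\Pr[R\ge tv]\ge3e^{-L-c}$ by (3). Admissibility then gives

$$Q(y)\ge3e^{-L+c-ty}\qquad\text{for }y\ge tv.\tag{6}$$

Choose $y=(s+t)v/2+L/(s-t)$. The first term of (5) then equals $e^{-L+c-ty}$. Comparing (5) and (6), we obtain

$$\psi(z^*)-b\ge-L+c-ty=-\frac{stv}2-\frac{sL}{s-t}=-\frac c{1-\eta}-\frac L\eta.\qquad∎$$

We next construct noise whose main component is log-concave, with a logarithmic slope that steepens away from the origin. A steep slope can violate an adversary's constraint, but only at outputs that are already very unlikely. A wide Laplace component of small weight repairs all these violations at once.

**Lemma 5.3.** Let $\mathcal F$ be as in Definition 5.1, let $0<\eta\le1/4$, and let $g:[0,\infty)\to[H(1),\bar h]$ be nonincreasing. For each pair, put

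$$u_h=\inf\{u\ge0:g(u)<h\},\qquad\omega=u_h+c,$$

with $\inf\varnothing=\infty$. Define

$$\zeta(u)=\frac1{(1-\eta)\varepsilon}\int_0^ug(x)\,dx,\qquad w=e^{3/\eta}\sup_{(h,v)\in\mathcal F}\frac{\bar h}h\,e^{-(1-2\eta)\omega}.$$

Then there is an admissible $Z$ with $\Pr[|Z|\ge\zeta(u)]\le e^{-u}+w$ for all $u\ge0$.

*Proof.* The function $\phi(z)=\zeta^{-1}(|z|)$ is even and convex, with $\phi(0)=0$. Let $Z_0$ have density $p\propto e^{-\phi}$. Let

$$\ell(z)=\frac\kappa2e^{-\kappa|z|},\qquad\kappa=\frac{\eta\varepsilon}{4\bar h},$$

and give $Z$ the density $(p+w\ell)/(1+w)$.

Convexity gives $\phi(z+x)\ge\phi(z)+\phi(x)$ for $z,x\ge0$. Integrating over $x$ yields

$$\Pr[|Z_0|\ge z]\le e^{-\phi(z)}\qquad\text{for }z\ge0,\tag{7}$$

which proves the tail bound.

To prove admissibility, fix a pair $(h,v)$. If $u_h=\infty$, then $\ln p$ and $\ln\ell$ are $t$-Lipschitz, and (4) follows. Otherwise $h>H(1)$, so $c>1$.

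For a density $q$, write $\Delta_q=-q_v'-tq_v$. By symmetry, it suffices to show $\Delta_p+w\Delta_\ell\le0$ everywhere, since then the log-density of $Z+R$ is $t$-Lipschitz. Set

$$s=(1-\eta)t,\qquad r=(1-\eta)^2t,\qquad z_0=\zeta(u_h),\qquad y_0=z_0+tv-\frac1{\eta t}.$$

By the definition of $u_h$, the number $s$ is a subgradient of $\phi$ at $z_0$.

**Step 1: $\Delta_p(y)\le0$ for $y\le\max\{0,y_0\}$.** For $y\le0$, this holds because $p_v$ is even and log-concave. Now let $y\le y_0$.

The quantity $-p_v'(y)/p_v(y)$ is the mean of $(y-z)/v$ under the density proportional to $p(z)\varphi_v(y-z)$. Let $q(z)=e^{-sz}\mathbf 1[z\le z_0]$. Restricting to $z\le z_0$ lowers the mean of $z$. Replacing $p$ by $q$ lowers it further, because $p/q$ is nondecreasing on $(-\infty,z_0]$. Therefore

$$-\frac{p_v'(y)}{p_v(y)}\le-\frac{q_v'(y)}{q_v(y)}=s+\frac1I,\qquad I=\int_0^\infty\exp\Big(sx-\frac{(y-z_0)x}v-\frac{x^2}{2v}\Big)dx.$$

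The equality follows from $q_v'(y)=-sq_v(y)-e^{-sz_0}\varphi_v(y-z_0)$.

Put $d=\eta t$ and let $W$ be exponential with rate $d$, so that $\mathbb EW=1/d$ and $\mathbb EW^2=2/d^2$. The condition $y\le y_0$ and Jensen's inequality give

$$I\ge\frac1d\,\mathbb E\exp\Big(\frac W{dv}-\frac{W^2}{2v}\Big)\ge\frac1d.$$

Hence $-p_v'(y)/p_v(y)\le s+d=t$.

**Step 2: The remaining violation is small.** Put $z_1=z_0-u_h/s$. The supporting line at $z_0$ gives $\phi(z)\ge s(z-z_1)$ for all $z$, and in particular $z_1\ge0$. By (7), $Z_0$ is stochastically dominated by $z_1$ plus an exponential variable of rate $s$. Thus $\mathbb Ee^{rZ_0}\le e^{rz_1}/\eta$.

Since $c>1$, we have $v^{-1/2}\le t$. Consequently, for every $x$,

$$\begin{aligned}-\varphi_v'(x)&=e^{-rx+r^2v/2}\Big(r+\frac{x-rv}v\Big)\varphi_v(x-rv)\\&\le e^{-rx+r^2v/2}\Big(\frac r{\sqrt{2\pi v}}+\frac1{v\sqrt{2\pi e}}\Big)\le t^2e^{-rx+r^2v/2}.\end{aligned}$$

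Substituting $x=y-Z_0$ and taking expectations gives

$$\Delta_p(y)\le-p_v'(y)\le\frac{t^2}\eta e^{-r(y-z_1)+r^2v/2}.$$

Because $(1-r/t)^2\le4\eta^2\le\eta$, we also have

$$r(y_0-z_1)-\frac{r^2v}2=(1-\eta)u_h+c\big(1-(1-r/t)^2\big)-\frac r{\eta t}\ge(1-\eta)\omega-\frac1\eta.$$

Therefore

$$\Delta_p(y)\le\frac{t^2}\eta\,e^{1/\eta-(1-\eta)\omega}\,e^{-r(y-y_0)}.\tag{8}$$

**Step 3: The wide component covers the violation.** We have $|\ell_v'|\le\kappa\ell_v$ and $\kappa\le\eta t/4$. Hence $\Delta_\ell\le-t\ell_v/2\le0$ everywhere. For $y\ge0$, Jensen's inequality gives $\ell_v(y)\ge\frac\kappa2e^{-\kappa(y+\sqrt v)}$.

The bound $g\le\bar h$ implies $\kappa z_0\le\eta u_h$. Moreover,

$$\kappa(tv+\sqrt v)\le\frac\eta4\big(2c+\sqrt{2c}\big)\le\eta c.$$

Thus $\kappa(y_0+\sqrt v)\le\eta\omega$. Since $\kappa\le r$, for $y\ge\max\{0,y_0\}$ we obtain

$$\Delta_\ell(y)\le-\frac{t\kappa}4\,e^{-\eta\omega}\,e^{-r(y-y_0)}.\tag{9}$$

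By Step 1, (8) and (9), it suffices that

$$w\ge\frac{16}{\eta^2}\,\frac{\bar h}h\,e^{1/\eta-(1-2\eta)\omega}.$$

This holds because $16/\eta^2\le e^{2/\eta}$ for $\eta\le1/4$. ∎

### 5.2 Accuracy

**Theorem 5.4 (The Gaussian Accuracy Curve).** Let $\Sigma$ be positive definite, and let $A$ and $\bar h$ be defined from $\mathcal F(\Sigma)$. For all $\varepsilon>0$ and $0<\beta<1$,

$$\frac{A(b_-)}\varepsilon\le\alpha^*(\beta)\le\frac{A(b_+)}\varepsilon,$$

where

$$\sqrt{b_-}=\max\{0,\sqrt b-\sqrt L\},\qquad\sqrt{b_+}=\sqrt{b+\ln\bar h+10}+3.$$

*Proof.* **Lower bound.** We may assume $b>L$. Set $\eta=\sqrt{L/b}$, so that $b_-=(1-\eta)^2b$. By Theorem 4.2, it suffices to consider an admissible $Z$ with $\Pr[|Z|>\alpha]\le\beta$. Multiplication by an independent uniform sign preserves both properties, so we take $Z$ symmetric.

With $\psi$ as in Lemma 5.2, define

$$F(\theta)=\max_{z\le\alpha}\{\varepsilon z-\theta(1-\eta)\psi(z)\},\qquad\theta\ge0.$$

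The maximum exists because $\psi$ is lower semicontinuous and at least $-\ln2$. The function $F$ is convex, and $F(0)=\varepsilon\alpha$. Also $F\ge0$, because $\psi(0)\le0$.

Take a pair with $c\le b_-$. A maximizer $z^*$ at $\theta=h$ satisfies the hypothesis of Lemma 5.2, which gives

$$(1-\eta)\psi(z^*)\ge b_--c.$$

Since $-(1-\eta)\psi(z^*)$ is a subgradient of $F$ at $h$, convexity gives $-F'(\theta)\ge b_--c$ for almost every $\theta<h$. This holds for all such pairs simultaneously. Hence

$$\varepsilon\alpha\ge F(0)-F(H(b_-))\ge\int_0^{H(b_-)}\max\{b_--c:\ h\ge\theta,\ c\le b_-\}\,d\theta.$$

The integral is the area of the union of the rectangles $[c,b_-]\times[0,h]$, which is $A(b_-)$.

**Upper bound.** Put $a=\sqrt{b+\ln\bar h+10}$, and apply Lemma 5.3 with

$$\eta=\frac1{a+3},\qquad B=(a+2)(a+3),\qquad g(u)=H(\max\{B-u,1\}).$$

If $u\le B-c$, then $g(u)\ge H(c)\ge h$. Thus every pair has $\omega\ge B$. Pairs with finite $\omega$ have $h>1$, so

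$$w\le\bar h\,e^{3(a+3)-(a+1)(a+2)}=\bar h\,e^{7-a^2}=e^{-3}\beta.$$

At $u=b+1$, the failure probability is therefore below $\beta$. Since $b+1\le B-1$ and $A$ is convex with $A(0)=0$,

$$\varepsilon\zeta(b+1)\le\frac{A(B)}{1-\eta}\le A\Big(\frac B{1-\eta}\Big)=A(b_+).\qquad∎$$

Both $b_-$ and $b_+$ are $(1+o(1))b$ whenever $b\to\infty$ and $\ln\bar h=o(b)$. This holds uniformly in $m$, $\Sigma$ and $\varepsilon$, so it covers the regime in which the levels $c$ are comparable to $b$.

For comparison, Laplace noise of rate $\tau$ is admissible exactly when $\tau\le\varepsilon/\bar h$. The condition is necessary because, after convolution with a Gaussian, the logarithmic slope of the density still tends to $-\tau$. The best Laplace error is thus $\bar hb/\varepsilon$, and Theorem 5.4 replaces the maximum of $H$ by its average.

**Example 5.5.** For two records with variance $\sigma^2$ and correlation $\rho\in(0,1)$, the pairs are $(1,0)$ and $(1+\rho,\sigma^2(1-\rho^2))$. Hence

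$$A(b)=b+\rho\max\Big\{0,\ b-\frac{\varepsilon^2\sigma^2(1-\rho)}{2(1+\rho)}\Big\}.$$

**Remark 5.6.** Theorem 5.4 also holds for $M$-restricted $(M\varepsilon)$-BDP, with $L+M\varepsilon$ in place of $L$. The upper bound carries over because this notion is weaker than $\varepsilon$-BMP. For the lower bound, chaining steps of length at most $M$ gives Definition 3.1 with an extra factor $e^{M\varepsilon}$. The proof of Theorem 4.2 passes this factor to (4), and it is absorbed into $L$ in (6).

A weaker lower bound holds even when the database is a single group.

**Proposition 5.7.** Let $\beta\le1/2$, and let $(h,v)\in\mathcal F(\Sigma)$ have $0<c\le b$. For every $N\ge1$,

$$\alpha_N(\beta)\ge\frac h{2\varepsilon}\Big((\sqrt b-\sqrt c)^2-L\Big).$$

*Proof.* It suffices to consider an $\varepsilon$-BMP, $(\alpha,\beta)$-accurate mechanism with $N=1$. Change the target so that the conditional mean of the sum rises from some value $f_0$ to $f_0+d$, where

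$$d=2\alpha+\sqrt{2bv}-\sqrt{2cv}.$$

Consider the event $Y\ge f_0+\alpha+\sqrt{2bv}$. Before the change, its probability is at most $\beta+\bar\Phi(\sqrt{2b})\le\frac32\beta$. Afterwards, it is at least $(1-\beta)\bar\Phi(\sqrt{2c})\ge\frac32e^{-L-c}$. Privacy gives

$$b-c-L\le td=2t\alpha+2\sqrt{bc}-2c,$$

which rearranges to the claim. ∎

## 6 Limited Covariance Model

We now return to the assumptions of [1]. Let $m\ge2$ and $0<\rho<1$. A positive definite $\Sigma$ is *$\rho$-limited* if its diagonal entries equal some $\sigma^2$ and its other entries have absolute value at most $\rho\sigma^2$.

The *equicorrelated* matrix has all off-diagonal entries equal to $\rho\sigma^2$. For this matrix and $|K|=k$, every regression coefficient of an unknown record on $X_T$ is $\theta=\rho/(1+k\rho)$. The conditional covariance of $X_U$ is $\sigma^2(1-\rho)(\mathrm{Id}+\theta\mathbf 1\mathbf 1^\top)$. Hence

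$$h=\frac{1+(m-1)\rho}{1+k\rho},\qquad v=\sigma^2(1-\rho)|U|\,h.\tag{10}$$

### 6.1 Relationship between Correlation and Worst-Case Price

We use the single-adversary lemma of [1, Section 5.1]. It states that an $\varepsilon\ell_1$-private mechanism satisfies Definition 3.1 against $(K,i)$ with $\varepsilon$ replaced by $\varepsilon(1+\|\Sigma_{U,T}\Sigma_T^{-1}\mathbf e_i\|_1)$. Here $T$ and $U$ are taken within the target's group.

**Theorem 6.1 (The Sharp Gaussian Bound).** Fix any $\varepsilon>0$ and $0<\beta<1$.

1. If $(m-1)\rho\le1$, every $\varepsilon\ell_1$-private mechanism is $(1+(m-1)\rho)\varepsilon$-BMP for every $\rho$-limited matrix. The supremum of the price over these matrices is exactly $1+(m-1)\rho$.
2. If $(m-2)\rho<1<(m-1)\rho$, the same conversion holds with the factor $1+\rho/(1-(m-2)\rho)$, which also bounds the price.
3. If $(m-2)\rho\ge1$, the price is unbounded over $\rho$-limited matrices, even for a fixed variance.

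*Proof.* Suppose first that $(m-2)\rho<1$. We use the usual diagonal dominance estimate. If $j\in U$, then $k=|K|\le m-2$, and the regression vector $a$ of $X_j$ solves $\Sigma_Ta=\Sigma_{T,j}$. The row at which $|a_l|$ is largest gives $(1-k\rho)\|a\|_\infty\le\rho$. Summing over $j\in U$,

$$\|\Sigma_{U,T}\Sigma_T^{-1}\mathbf e_i\|_1\le\frac{|U|\rho}{1-k\rho}=\frac{(m-1)\rho-k\rho}{1-k\rho}.\tag{11}$$

The right side is largest at $k=0$ if $(m-1)\rho\le1$, and at $k=m-2$ otherwise. This proves both conversions. Applying them to Laplace noise gives the upper bounds on the price.

For equality in part 1, take the equicorrelated matrix and $k=0$. By (10), $h=1+(m-1)\rho$, while $v\to0$ as $\sigma\to0$. In Corollary 4.3, let $\sigma\to0$ and then $r\to0$.

For part 3, take a small $\delta>0$. Give the first $m-1$ records pairwise correlation $-(1-\delta)/(m-2)$. Their correlation matrix has eigenvalue $\delta$ on $\mathbf 1$, and its other eigenvalues exceed $1$. Give the last record correlation

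$$x=\frac12\sqrt{\frac\delta{m-1}}$$

with each of the others. The Schur complement is $1-(m-1)x^2/\delta=3/4$. The covariance matrix is therefore positive definite, and it is $\rho$-limited for small $\delta$.

An adversary with $T=[m-1]$ has $v=3\sigma^2/4$ and $h=1+x/\delta$, which tends to infinity as $\delta\to0$. Apply Corollary 4.3 with a fixed $r$ satisfying $\beta+v/r^2<1$. ∎

Thus the restriction $(m-2)\rho<1$ in [1] is necessary for every mechanism. The factor (1), however, is far from optimal. At $\rho=1/(m-1)$ it equals $1+m^2/4$, while the correct value is $2$.

### 6.2 Accuracy

The lower bound in part 1 of Theorem 6.1 sends the variance to zero. If the variance is bounded below, even the factor $1+(m-1)\rho$ disappears for large groups.

**Theorem 6.2 (The Subcritical Bound).** Fix $0<\lambda<1$, $\sigma_0>0$, $\varepsilon$ and $\beta$. For each sufficiently large $m$, there is a single noise variable $Z$ with the following properties.

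1. The mechanism $f+Z$ is $\varepsilon$-BMP for every $N$ and every $\rho$-limited matrix with $(m-1)\rho\le\lambda$ and $\sigma\ge\sigma_0$.
2. It is $(\alpha,\beta)$-accurate with $\alpha=(1+O(m^{-1/2}))\,b/\varepsilon$.

*Proof.* We may take $\rho=\lambda/(m-1)$. Let $\mathcal F$ be the union of $\mathcal F(\Sigma)$ over all these matrices. By (11), each adversary satisfies

$$h\le2,\qquad h\le1+\frac{|U|\rho}{1-\lambda}.$$

Gershgorin's theorem bounds the eigenvalues of $\Sigma$ below by $(1-\lambda)\sigma_0^2$. The residual $R$ has coefficient $1$ on each record of $U$, so $v\ge(1-\lambda)\sigma_0^2|U|$. Hence $c\ge\varepsilon^2\sigma_0^2(1-\lambda)|U|/8$, and

$$H(B)\le1+\frac{8\rho B}{\varepsilon^2\sigma_0^2(1-\lambda)^2}\qquad\text{for all }B\ge0.$$

For $m\ge16$, apply Lemma 5.3 with $\eta=m^{-1/2}$, $B=8\sqrt m$ and $g\equiv H(B)$. A pair with finite $\omega$ has $h>H(B)$, and therefore $c>B$. Thus $w\le2e^{3\sqrt m-4\sqrt m}=2e^{-\sqrt m}$. For large $m$, the mechanism is $(\alpha,\beta)$-accurate with

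$$\alpha=\frac{H(B)}{(1-\eta)\varepsilon}\ln\frac1{\beta-w}=\big(1+O(m^{-1/2})\big)\frac b\varepsilon.\qquad∎$$

Together with Corollary 4.3 and Theorem 6.1, this gives a sharp threshold. Fix $\sigma$, $\varepsilon$ and $\beta$, and let $\rho=\lambda/m$. The worst-case price tends to $1$ if $\lambda<1$, and is infinite for all large $m$ if $\lambda>1$. For $\lambda<1$, the factor (1) is asymptotic to $\lambda m/(4(1-\lambda))$.

Above the threshold, particular matrices can still allow good accuracy. For constant equicorrelation, the confidence level decides whether the error grows with $m$.

**Corollary 6.3.** Let $\Sigma$ be equicorrelated, with $\rho$, $\sigma$, $\varepsilon$ and $\beta$ fixed and $m\to\infty$. Suppose that

$$c_*:=\frac{\varepsilon^2\sigma^2(1-\rho)}{2\rho}>25.$$

1. If $b<c_*-5\sqrt{c_*}$, then $\alpha^*(\beta)=O(1)$.
2. If $\sqrt b>\sqrt{c_*}+\sqrt L$, then $\alpha_N(\beta)=\Theta(m)$, uniformly in $N\ge1$.

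*Proof.* Here $\bar h=1+(m-1)\rho$. With $x=\bar h/h\ge1$, equation (10) gives

$$c=c_*\,x\,(1-1/h).$$

For $k=0$ we have $h=\bar h$ and $c\to c_*$. Proposition 5.7 then gives the lower bound in part 2, and Laplace noise gives the upper bound.

For part 1, put $\eta=c_*^{-1/2}$ and $a=(1-2\eta)c_*>15$. Consider the pairs with $h>1+\eta$.

- If $h\ge\sqrt{\bar h}$, then $xe^{-(1-2\eta)c}\le xe^{-ax(1-\bar h^{-1/2})}$. For large $m$, the right side decreases in $x\ge1$, so it is at most $e^{-a+o(1)}$.
- If $h<\sqrt{\bar h}$, then $x>\sqrt{\bar h}$ and $xe^{-(1-2\eta)c}\le xe^{-ax\eta/(1+\eta)}$. This tends to $0$ uniformly.

In both cases $c>1$ for large $m$, so $H(1)\le1+\eta\le\bar h$. Lemma 5.3 applies with $g\equiv1+\eta$, and

$$\limsup_{m\to\infty}w\le e^{3/\eta-a}=e^{-c_*+5\sqrt{c_*}}<\beta.$$

The resulting error $\frac{1+\eta}{(1-\eta)\varepsilon}\ln\frac1{\beta-w}$ stays bounded. ∎

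In both regimes, the best Laplace error is $\Theta(m)$.

### 6.3 Clipping and Unrestricted BDP

Lange et al. also state the factor (1) for clipped mechanisms under BDP. Their proof takes the supremum only over $|x-x'|\le M$, where $M$ is the length of the clipping interval. It therefore establishes $M$-restricted BDP. A packing argument in the style of [17] shows that this restriction cannot be removed.

**Proposition 6.4.** Let $\Sigma$ be equicorrelated with any $\rho\in(0,1)$. Let $\beta<1/2$ and $N\ge r_0:=\varepsilon^{-1}\ln\frac{1-\beta}\beta$. Suppose an $\varepsilon$-BDP mechanism is $(\alpha,\beta)$-accurate for the sum of the records clipped to an interval of length $M$. Then

$$\alpha\ge\frac{mM}2(r_0-1).$$

*Proof.* It suffices to show that $r=\lceil2\alpha/(mM)\rceil$ is at least $r_0$. We may assume $r\le N$.

Condition the first record of every group to equal $-x$. As $x\to\infty$, the clipped sum equals its minimum $f_0$ with probability tending to $1$. If $r$ of these records are changed to $+x$, the clipped sum equals $f_0+rmM\ge f_0+2\alpha$ with probability tending to $1$.

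The event $Y\ge f_0+\alpha$ thus has probability at most $\beta+o(1)$ before the changes, and at least $1-\beta-o(1)$ after them. Applying BDP $r$ times gives $1-\beta\le e^{r\varepsilon}\beta$. ∎

As $\beta\to0$, this forces a factor of at least $m/2-o(1)$ over the Laplace error $Mb/\varepsilon$. Since (1) tends to $1$ as $\rho\to0$, the clipped bound of [1] fails under unrestricted BDP for $m\ge3$ and small $\rho>0$.

## 7 Conclusion

For sums over many independent, identically distributed Gaussian groups, we bounded the optimal BMP error from both sides by the curve $A$. For limited covariance matrices, the range of correlations in [1] is exactly the range with a finite worst-case price. Within that range, their factor can be reduced from order $m$ to $1+o(1)$ when $\rho=\lambda/m$, $\lambda<1$ and the other parameters are fixed.

Some questions remain open. We have not determined the exact worst-case price in the window $1/(m-1)<\rho<1/(m-2)$. The nearly matching lower bound needs arbitrarily many groups, and Proposition 5.7 is weaker for a single group. Finally, the gap between $b_-$ and $b_+$ is substantial at moderate confidence levels such as $95\%$. There, Theorem 4.2 reduces the exact answer to an optimization over one-dimensional noise laws with linear privacy constraints.

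## References

[1] M. Lange, P. Guerra-Balboa, J. Parra-Arnau, T. Strufe. Balancing privacy and utility in correlated data: A study of Bayesian differential privacy. *PVLDB*, 2025. Extended version, arXiv:2506.21308.

[2] B. Yang, I. Sato, H. Nakagawa. Bayesian differential privacy on correlated data. *SIGMOD*, 2015.

[3] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.

[4] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[5] A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. *ITCS*, 2017.

[6] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.

[7] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

[8] W. Yang, N. Ding, Z. Zhang, et al. Noise reduction for Pufferfish privacy: A practical noise calibration method. arXiv:2601.06385, 2026.

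[9] N. Ding. Approximation of Pufferfish privacy for Gaussian priors. *IEEE TIFS*, 2024.

[10] W. Yang, N. Ding, Z. Zhang, et al. Rényi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model. arXiv:2604.23649, 2026.

[11] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.

[12] W. Zhang, O. Ohrimenko, R. Cummings. Attribute privacy: Framework and mechanisms. *FAccT*, 2022.

[13] V. Balcer, S. Vadhan. Differential privacy on finite computers. *ITCS*, 2018.

[14] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[15] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186, 2012.

[16] F. Koufogiannis, S. Han, G. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.

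[17] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
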